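\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\vp}{\varphi}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\call}{\mathcal{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\mathrm{var}}
\numberwithin{equation}{section}

\begin{document}

\title{A fourth-root barrier for uniform estimation of leverage in asymmetric COGARCH processes with unknown noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
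\maketitle

\begin{abstract}
The leverage parameter $\ga$ of a GJR-GARCH model can be estimated at rate $n^{-1/2}$ without knowing the law of the noise. We show that the corresponding uniform guarantee fails in continuous time. Consider $n$ returns, on a fixed grid, of a stationary GJR-COGARCH driven by an unknown symmetric L\'evy process. We work with classes of models that have parameters in a compact set, an exponential moment of the noise and twelve moments of the returns. On every such class $\ga$ can be estimated at rate $n^{-1/4+\eps}$, provided that the fourth moment of the L\'evy measure is known or that $|\ga|\le0.3$. Conversely, for every $\eps>0$ there is such a class, containing models with sufficiently small volatility jumps, on which no estimator is uniformly faster than $n^{-1/4-\eps}$. This remains true for pure-jump noise with known fourth moment. The sign of $\ga$, in contrast, can be recovered as soon as $\sqrt n|\ga|\to\infty$.
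\end{abstract}

\section{Introduction}\label{s1}

The GARCH model of Engle \cite{engle} and Bollerslev \cite{bollerslev} owes much of its success to the fact that its parameters can be estimated at rate $n^{-1/2}$ while the law of the innovations stays unspecified. This property survives the introduction of a leverage effect. In the model of Glosten, Jagannathan and Runkle \cite{GJR},
\[
Y_n=\sigma_n\eps_n,\qquad \sigma_n^2=\theta+\alpha(|Y_{n-1}|-\ga Y_{n-1})^2+\beta\sigma_{n-1}^2,
\]
the Gaussian pseudo maximum likelihood estimator (PMLE) of the leverage parameter $\ga$ is consistent and asymptotically normal under mild conditions (cf. \cite{FZ,SM}, and \cite{Cic} for adaptive estimation).

A continuous-time counterpart of the symmetric model is the COGARCH of Kl\"uppelberg, Lindner and Maller \cite{KLM}. On a fixed grid it can be estimated by moments \cite{Haug} or, for a given driving L\'evy process, by prediction based estimating functions \cite{BN} and indirect inference \cite{SHK}. The asymptotic theory \cite{Iannace,KL} for the PMLE of \cite{MMS} requires a mesh that tends to zero. Behme, Kl\"uppelberg and Mayr \cite{BKM} took up the estimation of the asymmetric version, the GJR-COGARCH. They proposed a moment estimator, which needs only the fourth moment $S$ of the L\'evy measure, and a PMLE, for which they expected the usual asymptotics. To our knowledge neither a rate of convergence nor a lower bound has been published for $\ga$ when the grid is fixed and the noise is unknown.

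In this paper we show that no method gives a uniform $n^{-1/2}$ rate in this problem, and that the right exponent is $1/4$. We consider symmetric noise and classes of stationary models defined by bounds on parameters and moments; see \eqref{class}. We assume that $S$ is known or that $|\ga|\le0.3$. For a leverage parameter of size $g\in[n^{-1/2},1/4]$ the error that can be guaranteed is then
\begin{equation}\label{profile}
\min\Big\{g,\ \frac1{g\sqrt n}\Big\}
\end{equation}
up to a factor $n^{\pm\eps}$. The upper bound holds on every class. The lower bound holds once the class contains models whose volatility jumps are small enough, where the threshold depends on $\eps$ but not on $n$. The worst case of \eqref{profile} is $n^{-1/4}$, although the presence and the sign of leverage can be detected at rate $n^{-1/2}$.

The reason is that the volatility reacts to the signs of jumps which are not observed. To first order in $\ga$ the returns reveal only the products of $\ga$ with the odd absolute moments of the L\'evy measure. A change of $\ga$ can be offset in many of these products at once while many even moments stay fixed. What remains is information on $\ga^2$.

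The lower bound uses moment matching, a technique developed for non-smooth functionals in \cite{CL,LNS}. Slow rates near a degenerate parameter value are familiar from finite mixtures \cite{Chen,HK}, and the difficulty of recovering a L\'evy measure from low-frequency increments from \cite{NR}. All these works treat independent observations. Here every hidden jump affects the whole future, and our main technical step is to show that this effect is, up to a negligible error, holomorphic in the jump. The rate $n^{-1/4}$ also occurs for the covariation of price and volatility under infill asymptotics (see \cite{Liu} and the references there). That is a different problem, in which a volatility path is estimated locally.

Section~\ref{s2} introduces the model and collects some uniform bounds. In Section~\ref{s3} we study the insertion of a jump and deduce the lower bound. In Section~\ref{s4} we analyse the moments that follow a large return and use them to construct an estimator.

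\section{The GJR-COGARCH}\label{s2}

Let $L$ be a symmetric L\'evy process with Gaussian variance $\tau^2\ge0$, L\'evy measure $\nu$ and $E[L_1^2]=1$. For $\theta,\eta,\vp>0$ and $|\ga|<1$ the GJR-COGARCH $G$ and its volatility $V=\sigma^2$ solve
\begin{equation}\label{model}
dG_t=\sigma_{t-}dL_t,\qquad
V_t=V_0+\int_0^t(\theta-\eta V_s)ds+\sum_{0<s\le t}V_{s-}H_b(\Delta L_s),
\end{equation}
with $G_0=0$, where
\[
H_b(x)=\vp(|x|-\ga x)^2=ax^2-bx|x|,\qquad a=\vp(1+\ga^2),\quad b=2\vp\ga .
\]
We observe the returns $Y_i=G_i-G_{i-1}$, $i=1,\dots,n$. Any other fixed mesh $\Delta$ is reduced to this one by a change of time unit, which leaves $\ga$ unchanged. We write
\[
S_k=\int|x|^k\nu(dx),\qquad S=S_4,\qquad \psi_k=\int H_b^k\,d\nu,\qquad p=\eta-aS_2 .
\]
With $A_t=e^{-\eta t}\prod_{s\le t}(1+H_b(\Delta L_s))$ we have (cf. \cite[Section~2]{BKM})
\begin{equation}\label{GOU}
V_t=A_t(V_0+I_t),\qquad 0\le I_t:=\theta\int_0^tA_s^{-1}ds\le\theta te^{\eta t},\qquad E[A_t^s]=e^{t\Psi(s)},
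\end{equation}
where $\Psi(s)=-\eta s+\int((1+H_b)^s-1)d\nu$ is convex. For positive integers $k$,
\begin{equation}\label{Psik}
\Psi(k)=-kp+\sum_{j=2}^k\binom kj\psi_j .
\end{equation}
If $p>0$, then $V$ has a unique stationary law. It has mean $\theta/p$ and lives on the invariant set $[\theta/\eta,\infty)$. Unless a starting value is specified, we take the stationary version on the whole time axis. Expectation given $V_0=v$ is denoted by $E_v$.

For $B\ge2$ let $\calc_B$ be the class of all models with
\begin{equation}\label{class}
\theta,\eta,\vp,S\in[B^{-1},B],\quad |\ga|\le1-B^{-1},\quad \int x^2e^{|x|}\nu(dx)\le B,\quad \Psi(6)\le-B^{-1}.
\end{equation}
We denote by $\calc_B(S)$ the subclass with a given value of $S$, and by $\calc_B^*$ the subclass with $|\ga|\le0.3$. In this section and in Section~\ref{s4}, the constants $c,C>0$ are uniform over $\calc_B$. Moments of returns are bounded throughout by Kunita's inequality \cite[Thm.~4.4.23]{App}, in the form
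\begin{equation}\label{Kunita}
E\Big|\int_0^1X_t\,dL_t\Big|^r\le C_r\int_0^1E|X_t|^r\,dt,\qquad r\ge2,\ X\text{ predictable}.
\end{equation}
To select large returns we use the weight $Z_R(y)=\min\{1,(|y|/R-1)_+\}$, $R\ge1$.

\begin{lemma}\label{basic}
The following hold uniformly over $\calc_B$ and $R\ge1$.\\[1mm]
(a) \, $\Psi(s)-\Psi(s+1)\ge c$ for all integers $s\le2$.\\[1mm]
(b) \, $E[Y_0Y_1^2]=-\varkappa\ga$ for some $\varkappa\in[c,C]$ depending on the model.\\[1mm]
(c) \, There is $N=N(B)\ge1$ such that $E[Z_R(Y_0)]\ge cR^{-N}$. For every integer $K\ge1$ we have $E[Z_R(Y_0)V_0^{-K}]\le C_KR^{-2K}$.\\[1mm]
(d) \, Let $T_i=Y_iY_{i+1}^2$, or $T_i=Z_R(Y_i)\Phi(Y_{i+1},\dots,Y_{i+\ell})$ with a monomial $\Phi$ of degree at most six. Then $\var(T_1+\dots+T_n)\le C_\ell\, n$.
\end{lemma}

\begin{proof}
(a) By \eqref{Psik} and \eqref{class} we have $p\ge1/(6B)$ and $15\psi_2+20\psi_3<6p$. Hence $\Psi(3)-\Psi(2)=-p+2\psi_2+\psi_3\le-p/5$, and convexity gives the claim.

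(b) Put $x_0=\sqrt{S/2}$. Since $S_2\le1$, the set $\{|x|\ge x_0\}$ contributes at least $S/2$ to $S$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mass}
\nu(|x|\ge x_0)\ge S^2/(4S_8)\ge c .
\end{equation}
In particular $c\le S_3\le C$. It\^o's formula gives $\frac d{dt}E[G_tV_t]=-pE[G_tV_t]-bS_3E[V_0^{3/2}]$. Moreover, $E_v[Y_1^2]$ is affine in $v$ with slope $(1-e^{-p})/p$. Therefore
\[
\varkappa=2\vp S_3E[V_0^{3/2}]\Big(\frac{1-e^{-p}}p\Big)^2 .
\]
It remains to bound the moments of $V_0$. As $\Psi'$ is uniformly bounded on $[6,7]$, there is $q=q(B)>6$ with $\Psi(q)\le-c$. Iterating $\|V_{j+1}\|_q\le e^{\Psi(q)/q}\|V_j\|_q+C$ from a constant starting value yields $E[V_0^q]\le C$ for the stationary law.

(c) By \eqref{mass} we have $P(A_1\ge2)\ge c$, so stationarity gives $P(V_{-1}\ge2^j\theta/\eta)\ge c^j$ for all $j\ge1$. Further, $E_v[Y_1^2]\ge cv$ and $E_v[Y_1^{2K}]\le C_Kv^K$ for $v\ge\theta/\eta$. The Paley--Zygmund inequality now shows $P(|Y_0|\ge2R)\ge cR^{-N}$. The second claim follows from $Z_R(Y_0)V_0^{-K}\le R^{-2K}e^{\eta K}Y_0^{2K}V_{-1}^{-K}$.

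(d) Take $\ell=1$ in the first case. Replace $V_\ell$ by an independent copy, keep the later increments of $L$, and mark the resulting variables with a star. For $t\ge\ell$,
\[
E|\sigma_t-\sigma_t^*|^{2q}\le E|V_t-V_t^*|^q\le Ce^{(t-\ell)\Psi(q)}.
\]
Since $2q>12$ and $|Z_R(y)-Z_R(y')|\le\min\{1,|y-y'|\}$, H\"older's inequality and \eqref{Kunita} give $\|T_j-T_j^*\|_2\le Ce^{-c(j-\ell)}$ for $j>\ell$. As $T_j^*$ is independent of $T_0$, the covariances are uniformly summable.
\end{proof}

\section{A Lower Bound for the GJR-COGARCH}\label{s3}

\subsection{Insertion of a jump}\label{s31}

To interpolate between two GJR-COGARCH processes we need an auxiliary model in which every jump carries its own asymmetry. Fix $\theta,p,a>0$, and set
\[
\eta_0=p+a/2,\qquad v_0=\theta/\eta_0,\qquad m^2=64(7+3/p)\log n .
\]
Let $(t_i)$ be a Poisson process of rate $\lambda$ with i.i.d. marks $(r_i,b_i)$, where $\mu\le|r_i|\le2\mu$, $|b_i|\le a/2$, and $(-r_i,b_i)$ has the same law as $(r_i,b_i)$. Independently, let $\xi_i$ and $\zeta_j$ be i.i.d. standard normal. Put
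\[
x_i=r_i(1+\xi_i/m),\qquad u_i=H_{b_i}(x_i),\qquad \omega=a\mu^2,
\]
and assume $\lambda E[x_1^2]=1/2$. The numbers $\mu,\lambda$ may depend on $n$, but stay in a fixed compact subset of $(0,\infty)$.

The volatility $V=\sigma^2$ starts at $v_0$, has drift $\theta-\eta_0V$, and is multiplied by $1+u_i$ at time $t_i$. In terms of the price jumps $J_i=\sigma_{t_i-}x_i$,
\begin{equation}\label{additive}
V_s=v_0+\sum_{t_i\le s}e^{-\eta_0(s-t_i)}H_{b_i}(J_i).
\end{equation}
Note that $V$ does not increase between jumps. The returns are
\[
Y_j=\sum_{j-1<t_i\le j}J_i+Y_j^c,\qquad Y_j^c=\zeta_j\sqrt{\bar V_j/2},\qquad \bar V_j=\int_{j-1}^jV_s\,ds .
\]
If $b_i\equiv b$, they have the law of the returns of \eqref{model} with $\tau^2=1/2$, $\eta=\eta_0$ and $V_0=v_0$. Let $\calf_j$ be generated by all the variables belonging to $(0,j]$.

In this section $C_0$ denotes absolute constants. The constants $C$, the symbols $O(\cdot)$ and $o(\cdot)$, and the phrase ``for large $n$'' may depend on all quantities that were fixed, but they are uniform in the law of the marks and in the variables $t,z,f$ below.

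\begin{lemma}\label{forget}
Start the auxiliary model at $v\ge v_0$ and at $v'\ge v_0$. For every integer $k\ge0$ the two laws of $(Y_j)_{j>k}$ have total variation distance at most $Ce^{-pk}|v-v'|$.
\end{lemma}

\begin{proof}
Use the same $(t_i,x_i,u_i)$ for both versions. Then $E|V_s-V_s'|=e^{-ps}|v-v'|$ and $|\sigma_s-\sigma_s'|\le C|V_s-V_s'|$. Given the jumps, the returns are independent normal variables with variances at least $v_0/2$. The distance between two such normal laws is at most $C$ times the sum of the absolute differences of their means and of their variances. Sum over $j>k$ and take expectations.
\end{proof}

For $z=(x,u)$ with $u\ge0$, let $Y^{t,z}$ be the returns obtained by inserting at time $t$ one more jump, which adds $\sigma_{t-}x$ to the price and multiplies the volatility by $1+u$. For $M\ge24$ define
\[
\DD=\{(x,u)\in\mathbb C^2:|x|<M\mu,\ |u|<M^2\omega\},\qquad \DD_0=[-3\mu,3\mu]\times[0,14\omega]\subset\DD .
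\]
Observe that $|\xi_i|\le m/2$ implies
\begin{equation}\label{sizes}
\mu/2\le|x_i|\le3\mu,\qquad \omega/8\le u_i\le14\omega .
\end{equation}

\begin{proposition}\label{holo}
For $\eps\in(0,1/4)$ and $M\ge24$ there is $\omega_0=\omega_0(\eps,p,M)>0$ such that the following holds for $\omega\le\omega_0$ and large $n$. Let $f$ be a measurable function of the first $2n$ returns with $|f|\le1$, and let
\begin{equation}\label{defF}
F(z)=\int_0^{2n}\big(E[f(Y^{t,z})]-E[f(Y)]\big)dt .
\end{equation}
Then there is a holomorphic function $\tilde F$ on $\DD$ with $|\tilde F|\le n^{1/2+\eps/4}$ on $\DD$ and $|F-\tilde F|\le n^{-1}$ on $\DD_0$.
\end{proposition}

\begin{proof}
We take $\omega_0$ such that $M^2\sqrt{\omega_0}\,(1+1/p)/\eps$ is a sufficiently small absolute constant. The plan is to undo the inserted jump by a change of the normal variables and to bound the density of this change for complex $z$.

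\emph{Step 1: a change of variables.} Fix $t\in(k-1,k)$ with $k\le2n$. Put $\ell=\lceil\log^2n\rceil$ and call $(k-1,k+\ell]$ the window. Condition on $\calf_{k-1}$ and on the triples $(t_i,r_i,b_i)$ in the window. Let $\Xi=(\xi_i,\zeta_j)$ and $\bJ=(J_i,Y_j^c)$ collect the variables of the window. By \eqref{additive}, $V$ is a $C^1$ function of $\bJ$, and
\begin{equation}\label{tri}
\xi_i=m\Big(\frac{J_i}{r_i\sigma_{t_i-}}-1\Big),\qquad \zeta_j=\frac{Y_j^c}{\sqrt{\bar V_j/2}}
\end{equation}
is a triangular diffeomorphism $\bJ\mapsto\Xi$. The same holds in the model with an inserted jump $z\in\DD_0$, whose variables we mark with a prime. The vector $\bJ'$ does not contain the inserted price jump. That jump equals $x\varsigma(\bJ')$, where $\varsigma$ expresses $\sigma_{t-}$ through \eqref{additive}. The function $\varsigma$ is $\sqrt{2a}$-Lipschitz for the Euclidean norm, because each $\sqrt{H_{b_i}}$ is.

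We merge the inserted price jump with other parts of the $k$th return. Let $k_0=\lceil1/\omega\rceil$. If $(k-1,t)$ contains fewer than $k_0$ jumps, let $\bfe$ be the unit vector of the coordinate $Y_k^c$. Otherwise let $\bfe$ have the entry $1/k_0$ at each of the last $k_0$ jumps before $t$, which we call the shifted jumps, and zero elsewhere. As $|x|\sqrt{2a}\le1/2$, the map
\[
\bJ'\mapsto\bJ=\bJ'+x\varsigma(\bJ')\bfe
\]
is a diffeomorphism with Jacobian $1+x\partial_\bfe\varsigma(\bJ')$.

Let $\Theta_z$ be the composition $\Xi\mapsto\bJ\mapsto\bJ'\mapsto\Xi'$. Then $\Theta_0$ is the identity. In the window, the model with the inserted jump and noise $\Theta_z\Xi$ has the same returns as the original model with noise $\Xi$. For bounded measurable $g$ we have $E[g(\Xi)]=E[g(\Theta_z\Xi)\call_t(z)]$ under our conditioning, where
\begin{equation}\label{LR}
\call_t(z)=\frac{1}{1+x\partial_\bfe\varsigma(\bJ')}\prod_i\frac{\sigma_{t_i-}}{\sigma'_{t_i-}}\prod_j\Big(\frac{\bar V_j}{\bar V_j'}\Big)^{1/2}\exp\Big(-\Xi^\top\delta-\frac12\delta^\top\delta\Big)
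\end{equation}
and $\delta=\Theta_z\Xi-\Xi$.

\emph{Step 2: a good event.} Let $\mathcal E_t$ be the event that $V_{k-1}\le n^4v_0$ and that each of the $\ell+1$ unit intervals of the window contains at most $\log n$ jumps. Since $E[V_{k-1}]\le\theta/p$, we have $P(\mathcal E_t^c)=O(n^{-4})$.

We call the following coordinates central: the $\xi_i$ with $t_i<t$, the first $\lceil\log n\rceil$ of the $\xi_i$ with $t_i>t$, and the $\zeta_j$ with $j\le k+1+(6/p)\log n$. On $\mathcal E_t$ there are at most $(3+6/p)\log n$ of them. Let $\|\cdot\|_*$ be the larger of the maximum norm and the Euclidean norm of the central part. The bound $P(\chi^2_d>m^2/16)\le2^{d/2}e^{-m^2/64}$ and the choice of $m$ give
\begin{equation}\label{good}
P\big(\mathcal E_t\cap\{\|\Xi\|_*\le m/4\}\big)=1-O(n^{-4}).
\end{equation}
Set $\calg_t=\mathcal E_t\cap\{\|\Xi\|_*\le m/2\}$. On $\calg_t$ all jumps of the window satisfy \eqref{sizes}.

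\emph{Step 3: holomorphic extension on $\calg_t$.} Write $\bar\omega=M^2\omega$. Since $(1+14\omega)^{k_0}\le e^{28}$, every shifted jump satisfies $|J_i|\ge e^{-14}\mu\sigma_t/2$. Hence $|d/(k_0J_i)|\le C_0\bar\omega$ for complex $d$ with $|d|\le4M\mu\sigma_t$. Define $\Sigma(d)$ by \eqref{additive} at time $t$, with $H_{b_i}(J_i)$ replaced by $H_{b_i}(J_i)(1-d/(k_0J_i))^2$ for the shifted jumps. For real $d$ no sign changes, so $\Sigma(d)=\varsigma(\bJ-d\bfe)^2$. For complex $d$ we have $|\Sigma(d)/V_t-1|\le C_0\bar\omega$.

By Cauchy's estimate, for $|x|<M\mu$ the map $d\mapsto x\sqrt{\Sigma(d)}$ sends the disc $|d|\le2M\mu\sigma_t$ into itself, with derivative of modulus at most $C_0\bar\omega\le1/2$. Its fixed point $d(x)$ is holomorphic, and $\bJ'=\bJ-d(x)\bfe$ for real $x$. The Jacobian extends as $1-x(\sqrt\Sigma)'(d(x))$, which has modulus at least $1/2$.

Before time $t$ we extend $V'$ by the replacement just described. Then $|V'_s/V_s-1|\le C_0\bar\omega$, and $V'_s=V_s$ as long as no shifted jump has occurred. For $s\ge t$,
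\begin{equation}\label{after}
V'_s-V_s=\big((1+u)\Sigma(d(x))-V_t\big)e^{-\eta_0(s-t)},\qquad
\Big|\frac{V_s'}{V_s}-1\Big|\le C_0\bar\omega\,\frac{V_te^{-\eta_0(s-t)}}{V_s}.
\end{equation}
Thus \eqref{tri} and \eqref{LR} define holomorphic functions of $z\in\DD$.

The last fraction in \eqref{after} starts at one, does not increase, and is divided by at least $1+\omega/8$ at each jump. It is also at most $n^5e^{-p(s-t)}$, because $V_t\le V_{k-1}(1+14\omega)^{\log n}\le n^5v_0$. Accordingly, put $\rho_i=1$ for shifted jumps, $\rho_i=0$ for other jumps before $t$, and $\rho_i=(1+\omega/8)^{1-l}$ for the $l$th jump after $t$. Put also $\bar\rho_j=\min\{1,n^5e^{-p(j-1-k)}\}$. For large $n$,
\[
\sum_i\rho_i^2\le\sum_i\rho_i\le C_0/\omega,\qquad \sum_j\bar\rho_j\le(6/p)\log n .
\]
From \eqref{tri} we obtain
\begin{align*}
|\xi_i'-\xi_i|&=|m+\xi_i|\,\Big|\frac{J_i'\sigma_{t_i-}}{J_i\sigma'_{t_i-}}-1\Big|\le C_0\bar\omega m\rho_i,\\
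|\zeta_j'-\zeta_j|&\le C_0\bar\omega\bar\rho_j|\zeta_j|+C\one_{\{j=k\}} .
\end{align*}
The last term accounts for the shift of $Y_k^c$ by $d(x)$. This shift occurs only if $(k-1,t)$ contains fewer than $k_0$ jumps, and then $\bar V_k\ge e^{-28-\eta_0}V_t$.

It follows that, for large $n$, the central part of $\delta$ has Euclidean norm at most $C_0M^2\sqrt\omega\,m$. The rest of $\delta$ has $\ell^1$-norm at most $Cm\big((1+\omega/8)^{-\log n}+\ell/n\big)=o(1)$. By the choice of $\omega_0$ we conclude that, on $\calg_t$ and for all $z\in\DD$,
\begin{equation}\label{bounds}
\|\delta\|_*\le\frac m8,\qquad
|\call_t(z)|\le2\exp\Big(C_0M^2+\frac{C_0\bar\omega}p\log n+C_0M^2\sqrt\omega\,m^2\Big)\le n^{\eps/5}.
\end{equation}

\emph{Step 4: the truncation error.} Let $z\in\DD_0$, work on $\mathcal E_t$, and let $\|\Xi'\|_*\le m/4$. The continuous curve $s\mapsto\Theta_{sz}^{-1}\Xi'$, $0\le s\le1$, starts at $\Xi'$. By \eqref{bounds} its norm is at most $3m/8$ whenever it is at most $m/2$. Hence it never leaves the ball of radius $m/2$. The change of variables and \eqref{good} therefore give
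\begin{equation}\label{mean}
0\le E[\call_t(z)\one_{\calg_t}|\calf_{k-1}]\le1,\qquad E[\call_t(z)\one_{\calg_t}]=1-O(n^{-4}).
\end{equation}
On $\calg_t$ we have $|V'_{k+\ell}-V_{k+\ell}|\le Cn^5e^{-p\ell}$ by \eqref{after}. Applying Lemma~\ref{forget} to the returns after the window, we find
\begin{equation}\label{repr}
E[f(Y^{t,z})]=E[f(Y)\call_t(z)\one_{\calg_t}]+O(n^{-4}).
\end{equation}

\emph{Step 5: orthogonality.} For $z\in\DD$ define
\[
X_t(z)=\call_t(z)\one_{\calg_t}-E[\call_t(z)\one_{\calg_t}|\calf_{k-1}],\qquad
\tilde F(z)=\int_0^{2n}E[f(Y)X_t(z)]\,dt .
\]
The integrand equals $E\big[(f(Y)-E[f(Y)|\calf_{k-1}])\call_t(z)\one_{\calg_t}\big]$, so $\tilde F$ is holomorphic by \eqref{bounds}. By \eqref{mean} and \eqref{repr}, $F-\tilde F=O(n^{-3})$ on $\DD_0$. Finally, $X_t(z)$ is $\calf_{k+\ell}$-measurable and centred given $\calf_{k-1}$. So $X_t(z)$ and $X_{t'}(z)$ are orthogonal for $|t-t'|\ge\ell+2$, and
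\[
|\tilde F(z)|^2\le E\Big|\int_0^{2n}X_t(z)dt\Big|^2\le16n(\ell+2)n^{2\eps/5}\le n^{1+\eps/2}
\]
for large $n$.
\end{proof}

\subsection{Two indistinguishable models}

We are ready to prove the lower bound.

\begin{theorem}\label{lower}
For $\eps\in(0,1/4)$ and $p>0$ there is $c(\eps,p)>0$ with the following property. Let $\theta,a,S>0$ satisfy
\begin{equation}\label{small}
a(1+a)S\le c(\eps,p).
\end{equation}
Then there is $B$ such that, for every sequence $\ga_n\in(0,1/4]$ and large $n$, the class $\calc_B(S)$ contains two models for which the following hold.\\[1mm]
(a) \, Both are driven by compound Poisson processes and have the given $\theta$, $\vp(1+\ga^2)=a$ and $\eta=p+a$. The moments of $L_1$ agree up to an order that tends to infinity.\\[1mm]
(b) \, Their leverage parameters are $\ga_n$ and $\ga_n'\in[\ga_n/2,\ga_n]$, where
\[
\ga_n-\ga_n'\ge n^{-\eps}\min\Big\{\ga_n,\frac1{\ga_n\sqrt n}\Big\}.
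\]
(c) \, The total variation distance between their laws of $(Y_1,\dots,Y_n)$ tends to zero.
\end{theorem}

\begin{proof}
\emph{Step 1: construction.} We first construct two models with $\tau^2=1/2$. Choose $M\ge24$ with $\log56/\log(M/12)\le\eps/4$, and put
\[
K=\Big\lceil\frac{\log n}{\log(M/12)}\Big\rceil,\qquad \kappa=n^{-\eps/2}\min\{1,\ga_n^{-2}n^{-1/2}\}.
\]
Let $w$ be the uniform measure of mass $\lambda$ on $\{\mu\le|r|\le2\mu\}$, and let $\nu$ be the image of $w\otimes N(0,1)$ under $(r,\xi)\mapsto r(1+\xi/m)$. Determine $\mu,\lambda$ by $S_2=1/2$ and $S_4=S$. Then
\[
\mu^2=\frac{70}{93}\,S\,\frac{1+m^{-2}}{1+6m^{-2}+3m^{-4}},
\]
so $\mu,\lambda$ have positive limits and $\omega\le aS$. We take $c(\eps,p)\le\omega_0(\eps,p,M)$.

Let $P_k$ be the orthonormal Legendre polynomials on $[1,2]$, and set
\[
q(y)=\sum_{k=0}^KP_k(y)\int_1^2\frac{P_k(s)-P_k(-s)}2\,ds .
\]
For $k\le K$ the integral $\int_1^2y^kq(y)dy$ vanishes if $k$ is even and equals $\int_1^2y^kdy$ if $k$ is odd. We have $|P_k|\le\sqrt{2k+1}$ on $[1,2]$ and $|P_k|\le\sqrt{2k+1}\,14^k$ on $[-2,2]$. Thus $|q|\le(K+1)^214^K\le56^K\le56n^{\eps/4}$ on $[1,2]$. For large $n$,
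\[
w'(dr)=\big(1+\kappa q(|r|/\mu)\big)w(dr)
\]
is therefore a positive symmetric measure, and
\begin{equation}\label{match}
\int|r|^kw'(dr)=(1+\kappa)^{\one_{\{k\text{ odd}\}}}\int|r|^kw(dr),\qquad 0\le k\le K .
\end{equation}

The first model uses $w$ and $b=a\beta$, where $\beta=2\ga_n/(1+\ga_n^2)\le1/2$. The second uses $w'$ and $b'=b/(1+\kappa)$. They share $\lambda$, $S_2$ and $S$. The map $\ga\mapsto2\ga/(1+\ga^2)$ is increasing and $2$-Lipschitz on $[0,1]$. This gives $\ga_n-\ga_n'\ge\kappa\ga_n/4$ and $\ga_n'\ge b'/(2a)\ge\ga_n/2$ for large $n$, and hence (b).

\emph{Step 2: comparison.} For $\alpha\in[0,1]$ let $E^\alpha$ refer to the auxiliary model whose marks have the intensity $(1-\alpha)w\otimes\delta_b+\alpha w'\otimes\delta_{b'}$. Let $\Pi$ and $\Pi'$ be the intensities of $(x_i,u_i)$ for $\alpha=0$ and $\alpha=1$. For $f$ as in Proposition~\ref{holo}, and $F$ given by \eqref{defF} under $E^\alpha$,
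\begin{equation}\label{russo}
\frac d{d\alpha}E^\alpha[f(Y)]=\int F\,d(\Pi'-\Pi).
\end{equation}
This is the perturbation formula for Poisson processes \cite[Ch.~19]{LP}. For finite intensities and bounded $f$ it follows by differentiating the series over the number of points.

Let $\bar\Pi,\bar\Pi'$ be the parts of $\Pi,\Pi'$ that come from $|\xi|\le m/2$. They are carried by $\DD_0$. The remaining parts have mass $O(e^{-m^2/8})$, and $|F|\le4n$. So \eqref{russo} equals $\int\tilde F\,d(\bar\Pi'-\bar\Pi)+O(n^{-1})$.

With $k=i+2j$, symmetry gives
\[
\int x^iu^jd\bar\Pi=a^j\,E\big[(1+\xi/m)^k;|\xi|\le m/2\big]\int|r|^kw(dr)\sum_{l\equiv i\ (\mathrm{mod}\ 2)}\binom jl(-\beta)^l .
\]
Let $k\le K$. By \eqref{match}, passing to $\bar\Pi'$ multiplies the $l$th term by $(1+\kappa)^{\one_{\{l\text{ odd}\}}-l}$. This factor equals one for $l=0$ and $l=1$, and it always differs from one by at most $l\kappa$. Since $j2^j\le2^k$, and by a trivial bound for $k>K$,
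\[
\Big|\int x^iu^jd(\bar\Pi'-\bar\Pi)\Big|\le\lambda a^j(6\mu)^k\times\begin{cases}\kappa\beta^2,&k\le K,\\2,&k>K.\end{cases}
\]
By Cauchy's estimates the coefficient of $x^iu^j$ in $\tilde F$ has modulus at most $n^{1/2+\eps/4}a^{-j}(M\mu)^{-k}$. Summing over $i,j$ yields
\[
\Big|\frac d{d\alpha}E^\alpha[f(Y)]\Big|\le Cn^{1/2+\eps/4}\big(\kappa\beta^2+(12/M)^K\big)+O(n^{-1})=O(n^{-\eps/4}).
\]
Hence the laws of $(Y_1,\dots,Y_{2n})$ in the two models started at $v_0$ have distance $O(n^{-\eps/4})$. By Lemma~\ref{forget}, in either model the law of $(Y_{n+1},\dots,Y_{2n})$ is within $Ce^{-pn}$ of the stationary one. This proves (c) for the models with a Gaussian part.

\emph{Step 3: removal of the Gaussian part.} Fix $n$; in this step constants may depend on it. In either model replace the Gaussian part of $L$ by a compound Poisson process with rate $\Lambda$ and $N(0,1/(2\Lambda))$ jumps, which we call small. Put $\eta=p+a$, and compute $\mu,\lambda$ from $S-3/(4\Lambda)$ in place of $S$. This preserves $E[L_1^2]$, $p$ and $S$. Let $\mathbb P_\Lambda$ be the stationary law of $(Y_1,\dots,Y_n)$, and $\mathbb P$ the law before the replacement. We claim that $\mathbb P_\Lambda\to\mathbb P$ in total variation as $\Lambda\to\infty$.

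Write $dV=(\theta-pV)dt+V_-dU$, where $U$ is the compensated sum of the $H_b(\Delta L_s)$. The small jumps contribute $O(1/\Lambda)$ to $\var(U_1)$, so the L\'evy martingales $(L,U)$ converge weakly to the original ones, with bounded variances. Solutions of equations with Lipschitz coefficients driven by such martingales converge weakly whenever their independent starting values do \cite[Thm.~5.4]{KP}. This applies here since $V\ge\theta/(p+a)$. The stationary laws of $V$ converge too, because the contraction $E|V_t-V_t'|=e^{-pt}E|V_0-V_0'|$ and the stationary mean do not depend on $\Lambda$. Thus $\mathbb P_\Lambda\to\mathbb P$ weakly.

Now condition on $V_0$, on the times and types of all jumps in $(0,n]$, and on the $r_i$. With probability tending to one, each unit interval contains at least $\Lambda/2$ small jumps and at most $2\Lambda$ jumps in total. Given its predecessors, the price jump $J_i$ has law $N(\sigma_{t_i-}r_i,V_{t_i-}s_i^2)$. Here $r_i=0$ and $s_i^2=1/(2\Lambda)$ for small jumps, and $s_i=|r_i|/m$ for the others.

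For $y\in\mathbb R^n$ with $|y|\le1$, spread $y_j$ evenly over the small jumps of the $j$th interval. The resulting vector $\delta$ satisfies $|\delta|^2\le2|y|^2/\Lambda$. At a given history, the values of $\sigma_{t_i-}$ in the conditional laws of $(J_i)$ and of $(J_i+\delta_i)$ differ by at most $\sqrt{2a}|\delta|$. By the chain rule the Kullback--Leibler divergence between these two laws is at most
\[
C\sum_i\big((1+m^2)|\delta|^2+\delta_i^2/s_i^2\big)\le C|y|^2 .
\]
By Pinsker's inequality, translation by $y$ moves $\mathbb P_\Lambda$ by at most $C|y|+o(1)$ in total variation, uniformly in $y$. Hence convolution with $N(0,h^2I)$ moves it by at most $Ch+o(1)$. For fixed $h$ the convolved laws converge in total variation, by weak convergence and Scheff\'e's lemma. As $\mathbb P$ has a density, letting $h\to0$ proves the claim. Choosing $\Lambda=\Lambda_n$ large enough, we obtain (c), and (a) follows from \eqref{match}.

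\emph{Step 4: the class.} In both models $\vp\in[a/2,a]$, and $\int x^2e^{|x|}\nu(dx)$ is bounded in $n$. Moreover, $\psi_j\le(2a)^jS_{2j}\le C_0a(aS)^{j-1}+o(1)$ for $2\le j\le6$. After decreasing $c(\eps,p)$, equations \eqref{Psik} and \eqref{small} give $\Psi(6)\le-p$ for large $n$. So \eqref{class} holds with some $B$ that does not depend on $n$ or on $(\ga_n)$.
\end{proof}

\section{A Weighted Method of Moments for the GJR-COGARCH}\label{s4}

\subsection{Moments after a large return}

For $\ga\ne0$ the moment recursions of the symmetric COGARCH \cite{BN,Haug} do not close, because half-integer powers of $V$ enter. They do close for $\theta=0$, and $\theta$ has little influence after a large return. We exploit this in the spirit of identification at infinity \cite{Cham}, and remove the lower order terms by an annihilating polynomial as in Prony's method.

Let $N$ be as in Lemma~\ref{basic}, fix an integer $K>N$, and put $\ell=2K+43$. Let $T$ be the vector consisting of $E[Y_0Y_1^2]$ and of
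\[
E[Z_R(Y_0)\Phi(Y_1,\dots,Y_\ell)]\qquad\text{for all monomials $\Phi$ of degree $2$, $4$ or $6$.}
\]
For two models, the second marked with a prime, let $D=\|T-T'\|_\infty$. We call a bounded function $\phi$ on a class of models \emph{stable} if there are $C$ and $R_0$ such that
\[
|\phi-\phi'|\le CR^N(D+R^{-2K})
\]
for all $R\ge R_0$ and all pairs of models in the class. Constants may now depend on $K$. Lipschitz functions of finitely many stable quantities are stable.

\begin{proposition}\label{stable}
The quantity $\ga^2$ is stable on $\calc_B(S)$ and on $\calc_B^*$.
\end{proposition}

\begin{proof}
Let $G_t^0=\int_0^t\sqrt{A_{s-}}\,dL_s$ and $Y_j^0=G_j^0-G_{j-1}^0$. For a polynomial $\Phi$ write $\langle\Phi\rangle=E[\Phi(Y_1^0,Y_2^0,\dots)]$. Let $d\in\{1,2,3\}$ and $\Phi_d=Y_1^{2d}$. Jensen's inequality and \eqref{Kunita} give $e^{-d\eta}\le\langle\Phi_d\rangle\le C$.

\emph{Step 1: for every homogeneous polynomial $\Phi$ of degree $2d$ in $Y_1,\dots,Y_{39}$, the ratio $\phi=\langle\Phi\rangle/\langle\Phi_d\rangle$ is stable on $\calc_B$.} For integers $s\ge-K$ let $\mathcal V_s$ be the space of functions on $[\theta/\eta,\infty)$ of the form $\sum_{l=1-K}^sg_lv^l+O(v^{-K})$. All coefficients and remainder constants below are uniformly bounded. By \eqref{GOU}, given $V_0=v$,
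\[
Y_j=\sqrt v\int_{j-1}^j\sqrt{A_{t-}}\sqrt{1+I_t/v}\,dL_t,\qquad V_1^s=v^sA_1^s(1+I_1/v)^s,
\]
and $I_t$ is bounded by a constant. Taylor's formula in $1/v$ and \eqref{Kunita} show that $g_\Phi(v):=E_v[\Phi]$ belongs to $\mathcal V_d$ with leading coefficient $\langle\Phi\rangle$. They also show that the operator $\mathcal Pg(v)=E_v[g(V_1)]$ preserves every $\mathcal V_s$, and that $\mathcal P-z_s$ maps $\mathcal V_s$ into $\mathcal V_{s-1}$ for $s>-K$, where $z_s=e^{\Psi(s)}$.

Take two models, labelled such that $z_d\le z_d'$, and put
\[
Q(z)=\prod_{s=1-K}^{d-1}(z-z_s)(z-z_s').
\]
By Lemma~\ref{basic}(a), $Q(z_d)\ge c$. Define $\pi_R(g)=E[Z_R(Y_0)g(V_0)]$. Since $g_\Phi-\phi g_{\Phi_d}\in\mathcal V_{d-1}$, the operator $Q(\mathcal P)$ maps this function to one of order $v^{-K}$. By Lemma~\ref{basic}(c),
\[
\pi_R\big(Q(\mathcal P)g_\Phi\big)-\phi\,\pi_R\big(Q(\mathcal P)g_{\Phi_d}\big)=O(R^{-2K}).
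\]
The same holds in the second model, with the same $Q$. For $j\le\deg Q\le2K+4$, the number $\pi_R(\mathcal P^jg_\Phi)=E[Z_R(Y_0)\Phi(Y_{j+1},Y_{j+2},\dots)]$ is a fixed linear combination of entries of $T$. Subtracting the two relations gives
\[
|\phi-\phi'|\,\big|\pi_R\big(Q(\mathcal P)g_{\Phi_d}\big)\big|\le C(D+R^{-2K}).
\]
Now $Q(\mathcal P)g_{\Phi_d}=Q(z_d)\langle\Phi_d\rangle v^d+O(v^{d-1})\ge1-Cv^{-K}$. By Lemma~\ref{basic}(c) its $\pi_R$-integral is at least $cR^{-N}-CR^{-2K}$. This proves the claim.

Taking $\Phi=Y_2^{2d}$, for which $\phi=z_d$, we see that $\Psi(1),\Psi(2),\Psi(3)$ are stable. By \eqref{Psik}, so are
\[
\psi_2=(a^2+b^2)S\qquad\text{and}\qquad\psi_3=a(a^2+3b^2)S_6 .
\]

\emph{Step 2: from the grid to infinitesimal times.} Put
\[
k_j(s)=\tau^2\one_{\{j=2\}}+\int x^j\big((1+H_b(x))^s-\one_{\{j=1\}}\big)\nu(dx).
\]
By It\^o's formula the functions $w_i(t)=E[(G_t^0)^iA_t^{d-i/2}]$, $0\le i\le2d$, solve the triangular system
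\[
\partial_tw_i=\Psi(d-i/2)w_i+\sum_{j=1}^i\binom ijk_j(d-i/2)w_{i-j},\qquad w_i(0)=\one_{\{i=0\}} .
\]
They are thus annihilated by $\prod_{l=0}^6(\partial_t-\Psi(l/2))$, and $\partial_tw_i(0)=k_i(d-i/2)$ for $i\ge1$.

A linear combination $g$ of such functions from two models solves a linear equation of order $14$ whose characteristic roots lie in a fixed compact real interval. A non-zero solution of such an equation has at most $13$ real zeros, by Rolle's theorem. So the values $g(0),\dots,g(13)$ determine the initial data, and compactness gives
\begin{equation}\label{interp}
|\partial_tg(0)|\le C\max_{t=0,\dots,13}|g(t)| .
\end{equation}

For $t,t_1,\dots,t_d\in\{0,\dots,13\}$ and $s_l=t_1+\dots+t_l$, apply Step~1 to $G_t^{2d}$ and to $\prod_{l=1}^d(G_{s_l}-G_{s_{l-1}})^2$. By independence of the increments of $L$,
\[
\Big\langle\prod_{l=1}^d(G_{s_l}-G_{s_{l-1}})^2\Big\rangle=\prod_{l=1}^dE\big[(G^0_{t_l})^2A_{t_l}^{d-l}\big].
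\]
Use \eqref{interp}, in each time variable, for the difference of the ratios in the two models. It follows for $d=2,3$ that $S_{2d}/\langle\Phi_d\rangle$ and $k_2(0)\cdots k_2(d-1)/\langle\Phi_d\rangle$ are stable. We have $S_6\ge S^2$ and
\[
k_2(0)=1,\qquad k_2(1)=1+aS,\qquad k_2(2)=1+2aS+(a^2+b^2)S_6 .
\]
Hence $\Gamma_1=k_2(1)/S=a+1/S$ and $\Gamma_2=k_2(1)k_2(2)/S_6$ are stable.

\emph{Step 3: solving for the parameters.} On $\calc_B(S)$ the stability of $\Gamma_1$ gives that of $a$. On $\calc_B^*$ consider the stable quantity
\[
\Gamma_3=\psi_3(\Gamma_2/\Gamma_1-\psi_2)=a(a^2+3b^2)S(1+2aS).
\]
The number $y=aS$ solves
\begin{equation}\label{eqy}
\frac{\Gamma_3}{\Gamma_1\psi_2}=\frac{y(1+2y)}{1+y}\big(3-2\varrho(y)\big),\qquad \varrho(y):=\frac{\Gamma_1}{\psi_2}\,\frac{y^2}{1+y},
\end{equation}
and $\varrho(aS)=a^2/(a^2+b^2)\in[0.76,1]$ since $|\ga|\le0.3$. The function $\varrho$ is increasing. On the interval where $3/4\le\varrho\le5/4$, the logarithmic derivative of the right-hand side of the equation in \eqref{eqy} is
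\[
\frac1y\Big(1+\frac{2y}{1+2y}-\frac y{1+y}-\frac{2\varrho}{3-2\varrho}\Big(2-\frac y{1+y}\Big)\Big)\le-\frac1{y(1+2y)} .
\]
If $R^N(D+R^{-2K})$ is below a suitable constant, the values $aS$ of both models lie in this interval, formed with the $\varrho$ of the first model. The mean value theorem then gives the stability bound for $y$. Otherwise that bound is trivial. So $y$, $a=\Gamma_1y/(1+y)$ and $S=y/a$ are stable.

In both cases $\psi_2/(a^2S)-1=4\ga^2/(1+\ga^2)^2$ is stable. This is a bi-Lipschitz function of $\ga^2$ for $|\ga|\le1-B^{-1}$.
\end{proof}

\subsection{The estimator and the optimal exponent}

Let $\calc$ be $\calc_B(S)$ or $\calc_B^*$, assumed non-empty, and let $\eps>0$. Take $R=n^{\eps/N}$ and an integer $K>\max\{N,N/(4\eps)\}$. Let $\hat T_n$ be the empirical version of $T$, averaged over the $n-\ell$ blocks $(Y_i,\dots,Y_{i+\ell})$. Fix a sequence of models in $\calc$ whose vectors $T$ are dense among those of $\calc$. Choose the first of them for which $\|T-\hat T_n\|_\infty$ is within $n^{-1/2}$ of its infimum, and let $\hat\ga_n$ be its leverage parameter.

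\begin{theorem}\label{upper}
For large $n$ and all models in $\calc$,
\[
E|\hat\ga_n-\ga|\le C\min\Big\{|\ga|+\frac1{\sqrt n},\ \frac{n^\eps}{|\ga|\sqrt n}\Big\}.
\]
Moreover, for all models in $\calc_B$ with $\ga\ne0$, the sign of $-\sum_{i<n}Y_iY_{i+1}^2$ differs from that of $\ga$ with probability at most $C/(n\ga^2)$.
\end{theorem}

\begin{proof}
The distance $D$ between the chosen and the true model is at most $2\|\hat T_n-T\|_\infty+n^{-1/2}$. So $E[D]\le Cn^{-1/2}$ by Lemma~\ref{basic}(d). Proposition~\ref{stable} and Lemma~\ref{basic}(b) give
\[
|\hat\ga_n^2-\ga^2|\le Cn^\eps(D+n^{-1/2}),\qquad |\hat\varkappa\hat\ga_n-\varkappa\ga|\le D,
\]
with $\hat\varkappa,\varkappa\in[c,C]$. The second inequality implies $|\hat\ga_n-\ga|\le C(|\ga|+D)$. If $\hat\ga_n\ga\le0$, it even implies $|\hat\ga_n-\ga|\le CD$. If $\hat\ga_n\ga>0$, we have $|\hat\ga_n-\ga|\le|\hat\ga_n^2-\ga^2|/|\ga|$. Taking expectations proves the risk bound. The last statement follows from Lemma~\ref{basic}(b), (d) and Chebyshev's inequality.
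\end{proof}

Let $\mathcal R_n=\inf_{\hat\ga}\sup_\calc E|\hat\ga-\ga|$, where the infimum runs over all estimators based on $Y_1,\dots,Y_n$. Let $\mathcal R_n(g)$ be the same risk for the models in $\calc$ with $\ga\in[g/2,g]$.

\begin{corollary}\label{minimax}
Let $\eps\in(0,1/4)$, $g_n\in[n^{-1/2},1/4]$ and $r_n=\min\{g_n,(g_n\sqrt n)^{-1}\}$. Let $\calc$ be $\calc_B(S)$ or $\calc_B^*$.\\[1mm]
(a) \, For every $B$ and $S$ we have $\mathcal R_n=O(n^{-1/4+\eps})$ and $\mathcal R_n(g_n)=O(n^\eps r_n)$.\\[1mm]
(b) \, For every $S>0$ there is $B_0(\eps,S)$ such that, for $B\ge B_0$ and large $n$,
\[
\mathcal R_n\ge\tfrac14n^{-1/4-\eps}\qquad\text{and}\qquad\mathcal R_n(g_n)\ge\tfrac14n^{-\eps}r_n .
\]
This remains true if $\calc$ is restricted to pure-jump noise.\\[1mm]
In particular, $1/4$ is the supremum of all $s$ for which $\mathcal R_n=O(n^{-s})$ holds for every $B$.
\end{corollary}

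\begin{proof}
Part (a) follows from Theorem~\ref{upper}. For (b) take $\theta=p=1$, choose $a$ so small that \eqref{small} holds, and apply Theorem~\ref{lower} with $\ga_n=g_n$. If two laws have total variation distance at most $1/2$, then under one of them any estimator has risk at least a quarter of the difference of the parameters. The bound on $\mathcal R_n$ is the case $g_n=n^{-1/4}$.
\end{proof}

\begin{remark}
(1) \, The lower bound concerns all estimators, including the two proposed in \cite{BKM}. By Theorem~\ref{lower}(a), it persists if $\theta$, $\eta$, $\vp(1+\ga^2)$ and any fixed number of moments of $L_1$ are disclosed to the statistician. It also applies to irregular grids obtained by deleting observation times, such as weekends.\\[1mm]
(2) \, The lower bound is a statement about uniform rates at a fixed mesh. It does not exclude pointwise asymptotic normality at a fixed model, and it does not concern a vanishing mesh as in \cite{Iannace,KL}. The classes place no bound on the number of small jumps per unit time, and the pure-jump version of the proof uses this freedom.\\[1mm]
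(3) \, We have not used the fourth moment formula of \cite[Prop.~3.2]{BKM}, since in the form given in the arXiv version it is valid only for $\ga=0$. Indeed, It\^o's formula yields
\[
E[G_r^4]=rSE[V_0^2]+3r^2(1+aS)E[V_0^2]+o(r^2),\qquad r\to0 .
\]
As $\psi_2E[V_0^2]=2p\,\var(V_0)$, the coefficient of $r^2$ equals
\[
3(E[V_0])^2+3\,\var(V_0)\Big(1+\frac{2pa}{a^2+b^2}\Big).
\]
The cited formula gives $1+\ga^2+2p/\vp$ in place of the last bracket, which is strictly larger for $\ga\ne0$.
\end{remark}

\section{Conclusion}

For the stationary GJR-COGARCH on a fixed grid, with unknown symmetric noise, $1/4$ is the critical exponent for estimating the leverage parameter uniformly on all classes \eqref{class}, when $S$ is known or $|\ga|\le0.3$. The worst case is a leverage parameter of order $n^{-1/4}$, far above the level $n^{-1/2}$ at which its sign becomes visible. Neither a moment method nor a pseudo likelihood can therefore provide a uniform $n^{-1/2}$ rate without further information on the noise.

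The exact exponent of a single class remains open. So does the question of whether a polynomial loss occurs without a smallness condition such as \eqref{small}. The estimator of Section~\ref{s4} serves to identify the rate, and we make no claim about its behaviour in finite samples.

\end{document}
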